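# The effective dimension of Wasserstein projection in the convex order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical cost of Wasserstein projection in the convex order satisfies a central limit theorem around its own expectation. We ask which dimension decides whether the population cost can serve as the centering instead. For the quadratic cost, it is in general neither the ambient dimension nor the dimension of a marginal. For nondegenerate Gaussian marginals it is a number $D$ to which contracted directions contribute $1$, neutral directions $1/2$ and dilated directions $0$. The population-centered limit theorem holds if and only if $D<4$. We also treat a $k$-dimensional manifold blurred by full-dimensional noise of small fixed size, under a contraction assumption when $k\ge2$. The optimal potential is then exactly affine on discs of dimension $d-k$, and the same dichotomy holds with $D=k$. In particular, a noisy closed curve satisfies the population-centered limit theorem in every ambient dimension.

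## 1. Introduction and main results

Wasserstein projection measures how far two probabilities $\mu,\nu$ on $\mathbb R^d$ are from being in convex order. With the cost $\frac12|x-y|^2$, the backward and forward projections have the common value
$$
T(\mu,\nu)=\inf_{\eta\le_{cx}\nu}\tfrac12W_2^2(\mu,\eta)=\inf_{\mu\le_{cx}\xi}\tfrac12W_2^2(\xi,\nu).
$$
The projections were introduced in [ACJ20], and $T$ is also the barycentric weak transport cost of [GRST17]. The optimizers are described in [GJ20], [KR24], and the Gaussian case is solved in [AJ26].

Let $\mu_m,\nu_n$ be independent empirical measures and $N=\min(m,n)$. The stability theorem of [KKRW] controls the error of $T(\mu_m,\nu_n)$ by the Wasserstein errors of the marginals, which are at least of order $N^{-1/d}$ for absolutely continuous laws. Ruan [Rua26] gives central limit theorems in every dimension, centered at $\mathbb E\,T(\mu_m,\nu_n)$. To turn them into inference on $T(\mu,\nu)$, one needs the bias to be $o(N^{-1/2})$.

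In classical optimal transport this requirement fails from dimension four on, because the bias has order $N^{-2/d}$; see [CRL+20], [MNW24] and the survey [dBGLR25]. One may replace $d$ by $k$ if a marginal lies exactly on a $k$-dimensional manifold [HSM24]. For measures that are only close to such a set, the improved rates of [WB19] last up to a sample size determined by the noise level.

This article asks which dimension governs the bias of $T$. In both of our models, the marginals may have densities and the answer may still be much smaller than $d$.

**Gaussian marginals.** The optimal coupling is a linear contraction followed by the addition of independent noise. Suppose the contraction acts in $k$ directions and the noise has rank $r$. This leaves $j=d-k-r$ neutral directions. Put $D=k+j/2$. Theorems 3 and 5 give
$$
cN^{-2/\max(D,2)}\le \mathbb E\,T(\mu_m,\nu_n)-T(\mu,\nu)\le(\log N)^C N^{-2/\max(D,2)},
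$$
and the population-centered limit theorem holds exactly when $D<4$ (Theorems 4 and 5). For example, it holds in every dimension if $\nu$ is standard Gaussian and the covariance of $\mu$ has at most three eigenvalues above $1$, the others being below $1$. For two translates of one Gaussian it holds exactly when $d\le7$.

Here is a heuristic for the weights. At price $s^2$, a sample point can be spread over a distance $s$ in a contracted direction, $\sqrt s$ in a neutral one, and $1$ in a dilated one. The resulting box has volume $s^D$, and this volume should be $1/N$.

**Noisy manifolds.** Let $\mu$ be a positive density on a closed $k$-dimensional manifold, blurred by noise of small fixed size. Let $\nu$ have a bounded, compactly supported density. If $k\ge2$, assume that the projection map is a strict contraction at scales above the noise level. For $k=1$ nothing is assumed about the optimizers.

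Theorem 1 shows that the optimal transport potential is then affine on a $(d-k)$-dimensional disc of fixed radius around every point of the support. The bias is $o(N^{-1/2})$ for $k\le3$, and of order $N^{-2/k}$ up to logarithms for $k\ge4$ (Theorems 2 and 5). If the noise has a density, classical optimal transport between the same marginals has bias at least $cN^{-2/d}$ (Remark 1).

The main new tools are an inequality between the masses that the two marginals give to sections of the potential (Lemma 2), and an anisotropic empirical process bound (Lemma 4). The first uses the backward-forward conjugate relation of [KR24], [Rua26], together with Caffarelli's centered sections [Caf96]. The second uses piecewise affine approximation in the manner of [BS67]. We also borrow a weighted Hopf–Lax interpolation from the matching literature [Led17], and a covering argument related to the use of Macbeath regions in polytope approximation [AFM17].

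We treat only the quadratic cost and do not optimize the logarithms. We leave open whether the contraction assumption can be weakened for $k\ge2$.

## 2. Notations and preliminaries

$B_r$ is the closed centered ball of radius $r$, and $M^\delta=M+B_\delta$. The symbol $|A|$ denotes Lebesgue measure in the relevant subspace. We write $\mathbb E_\pi$ for expectation under a coupling $\pi$ of $(X,Y)$, and $\mathbb E,\mathbb P$ for the sampling. The constants $c,C>0$ do not depend on the sample sizes.

For a proper l.s.c. convex function $\varphi$, put
$$
\psi(x)=Q\varphi(x)=\inf_y\{\varphi(y)+\tfrac12|x-y|^2\},\qquad Sx=x-\nabla\psi(x).
$$
The function $\psi$ is convex and $C^1$, both $\nabla\psi$ and $S$ are $1$-Lipschitz, and the infimum is attained at $Sx$. The affine function
$$
\ell_x(y)=\psi(x)+\nabla\psi(x)\cdot(y-x)+\tfrac12|\nabla\psi(x)|^2
$$
supports $\varphi$ at $Sx$. The function $b_x(v)=\psi(x+v)-\psi(x)-\nabla\psi(x)\cdot v$ satisfies
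$$
\tfrac12|\nabla\psi(x+v)-\nabla\psi(x)|^2\le b_x(v)\le\tfrac12|v|^2.\tag{2.1}
$$
A prime or hat on $\varphi$ is inherited by all objects built from it.

For marginals with finite second moments, [GJ20, Proposition 1.1 and Theorem 1.2] give
$$
T(\mu,\nu)=\min_\pi\tfrac12\mathbb E_\pi\big|X-\mathbb E_\pi[Y|X]\big|^2=\max_\varphi\mathcal D(\varphi),\qquad \mathcal D(\varphi)=\int\psi\,d\mu-\int\varphi\,d\nu.
$$
Here $\varphi$ ranges over the $\nu$-integrable l.s.c. convex functions. For an optimal $\varphi$, we call $\psi$ the transport potential and $S$ the projection map.

**Lemma 1 (Excess identity).** *For every such $\varphi$ and every coupling $\pi$ of $\mu,\nu$,*
$$
\tfrac12\mathbb E_\pi\big|X-\mathbb E_\pi[Y|X]\big|^2-\mathcal D(\varphi)=\tfrac12\mathbb E_\pi\big|SX-\mathbb E_\pi[Y|X]\big|^2+\mathbb E_\pi[\varphi(Y)-\ell_X(Y)].\tag{2.2}
$$

*Proof.* Expanding the square gives $\frac12|x-z|^2-\psi(x)=\frac12|Sx-z|^2-\ell_x(z)$. Take $x=X$ and $z=\mathbb E_\pi[Y|X]$, and integrate. ∎

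We will use three properties.

**(P1)** The pair $\varphi,\pi$ is optimal if and only if $\mathbb E_\pi[Y|X]=SX$ and $\varphi(Y)=\ell_X(Y)$ almost surely. Thus the projection map is unique on $\operatorname{supp}\mu$. Every competitor $\varphi'$ satisfies $\frac12\int|S'-S|^2d\mu\le T(\mu,\nu)-\mathcal D(\varphi')$.

**(P2)** If $\varphi(y)=\ell_x(y)$ and $\bar y=y+\nabla\psi(x)$, then
$$
\psi(\bar y)=\varphi(y)+\tfrac12|\nabla\psi(x)|^2=\psi(x)+\nabla\psi(x)\cdot(\bar y-x).
$$
Indeed, the last two expressions agree. They bound $\psi(\bar y)$ from above by the definition of $Q$, and from below by convexity. In particular, $\psi$ is affine on $[x,\bar y]$. This is the conjugate relation in pointwise form.

**(P3)** If both supports lie in $B_R$, there is a $2R$-Lipschitz optimal potential with $\varphi=\max_{x\in\operatorname{supp}\mu}\ell_x$. We call it *reduced*. To obtain it, replace an optimizer by this maximum. The replacement lowers $\varphi$ and preserves $\psi$ and $\nabla\psi$ on $\operatorname{supp}\mu$. On that set $Sx\in B_R$ by (P1), so $|\nabla\psi|\le2R$.

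We allow one sample size to be infinite, with $\mu_\infty=\mu$ and $\nu_\infty=\nu$. Our statements thus cover the non-vertex, vertex and double perturbations of [Rua26]. For an optimal population potential $\varphi$, define
$$
\mathcal R_{m,n}=T(\mu_m,\nu_n)-\int\psi\,d\mu_m+\int\varphi\,d\nu_n.
$$
This is the minimum of the right side of (2.2) over couplings of $\mu_m,\nu_n$, so it is nonnegative. Its expectation is the bias. Since $T$ is jointly convex and $(\mu_m,\nu_n)$ is a conditional expectation of $(\mu_N,\nu_N)$,
$$
\mathbb E\,\mathcal R_{m,n}\le\mathbb E\,\mathcal R_{N,N}.\tag{2.3}
$$

### 2.1. The Gaussian model

Let $\mu=\mathcal N(a,\Sigma_\mu)$ and $\nu=\mathcal N(b,\Sigma_\nu)$, with invertible covariances. We rederive the description of [AJ26] in the form needed here. Let $H$ minimize the coercive function
$$
\operatorname{tr}\big((\mathrm{Id}+H)^{-1}\Sigma_\mu\big)+\operatorname{tr}(H\Sigma_\nu)
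$$
over positive semidefinite matrices. The optimality conditions are
$$
\Theta:=\Sigma_\nu-(\mathrm{Id}+H)^{-1}\Sigma_\mu(\mathrm{Id}+H)^{-1}\ge0,\qquad H\Theta=0.
$$
Take
$$
\varphi(y)=\tfrac12(y-b)\cdot H(y-b)+(a-b)\cdot y,\qquad Sx=b+(\mathrm{Id}+H)^{-1}(x-a).
$$
Adding independent $\mathcal N(0,\Theta)$ noise to $SX$ gives a coupling that satisfies (P1). Hence $\varphi$ is optimal and $H$ is unique.

**Definition 1 (Effective dimension).** The numbers of contracted, dilated and neutral directions are
$$
k=\operatorname{rank}H,\qquad r=\operatorname{rank}\Theta,\qquad j=d-k-r.
$$
The effective dimension is $D=k+j/2$.

If the covariances commute, then $k,j,r$ count the positive, zero and negative eigenvalues of $\Sigma_\mu-\Sigma_\nu$.

### 2.2. The manifold model

Fix a compact connected $C^2$ submanifold $M\subset\mathbb R^d$ without boundary, of dimension $1\le k<d$. Let $\sigma$ be its normalized volume. Fix $\lambda,\Lambda,R>0$ and $\kappa\in(0,1)$, with $M^1\subset B_R$.

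**Definition 2.** A pair $(\mu,\nu)$ is *$\delta$-admissible* if the following hold.

- **(M-a)** $\operatorname{supp}\mu\subset M^\delta$, and $\mu\ge\lambda\,\sigma*\zeta$ for some probability $\zeta$ on $B_\delta$.
- **(M-b)** $\operatorname{supp}\nu\subset B_R$, and $\nu$ has a density bounded by $\Lambda$.
- **(M-c)** Either $k=1$, or $|Sx-Sx'|\le\kappa|x-x'|+\delta$ for all $x,x'\in\operatorname{supp}\mu$.

The *manifold model* consists of the $\delta$-admissible pairs with $0<\delta\le\delta_0$. The constant $\delta_0\in(0,1/2]$ depends only on $M,\lambda,\Lambda,R,\kappa$, and is fixed by finitely many smallness requirements below. In this model we put $D=k$ and use a reduced potential.

Condition (M-a) holds for the law of $X_0+\xi$ if $X_0$ has $\sigma$-density at least $\lambda$ and $\xi$ is independent noise bounded by $\delta$. Example 1 verifies (M-c) for a nonparametric family with any $k$.

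## 3. Sections and flatness of the transport potential

For $h\ge0$, define the symmetric section
$$
E_h(x)=\{v\in B_1:\ b_x(v)+b_x(-v)\le h\}.
$$
It is compact, convex and symmetric. By (2.1) and convexity,
$$
B_{\sqrt h}\subset E_h(x)\quad(h\le1),\qquad E_{2h}(x)\subset2E_h(x).\tag{3.1}
$$
The next lemma requires no densities, so it also applies to empirical measures.

**Lemma 2 (Section inequality).** *Let $\mu,\nu$ be any probabilities on $B_R$, and let $\varphi$ be optimal. There is $C_0=C_0(d,R)$ such that*
$$
\mu\big(x+E_h(x)\big)\le2\,\nu\big(Sx+C_0E_h(x)\big)\qquad\text{for all }x\in\mathbb R^d,\ 0<h\le1.
$$

*Proof.* **1.** Write $E_h=E_h(x)$ and $F_q(v)=b_x(v)+h|v|^2-q\cdot v$. The function $q\mapsto\int(h-F_q)_+\,dv$ is coercive and differentiable, with gradient $\int_{\{F_q\le h\}}v\,dv$. Choose a minimizer $q$ and put $F=F_q$.

The convex body $K=\{F\le h\}$ has barycenter $0$, so $-K\subset dK$. For $v\in K$, convexity gives
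$$
0=F(0)\le\tfrac1{d+1}F(v)+\tfrac d{d+1}F(-v/d).
$$
It follows that $F\ge-dh$ everywhere. Now use
$$
F(v)+F(-v)=b_x(v)+b_x(-v)+2h|v|^2.
$$
On $E_h$ the right side is at most $3h$. On $K/d$ the left side is at most $2h$. Therefore
$$
F\le(d+3)h\ \text{ on }E_h,\qquad K\subset dE_{2h}\subset2dE_h.\tag{3.2}
$$

**2.** Let $\pi$ be optimal and $\bar Y=Y+\nabla\psi(X)$. By (P1) and (P2),
$$
\mathbb E_\pi[\bar Y|X]=X,\qquad \mathbb E_\pi[\psi(\bar Y)|X]=\psi(X).
$$
On the event $X\in x+E_h$ we therefore have
$$
\mathbb E_\pi[F(\bar Y-x)|X]=F(X-x)+h\,\mathbb E_\pi\big[|Y-SX|^2\big|X\big]\le(d+3+R^2)h.
$$
Put $A=2(2d+3+R^2)$ and apply Markov's inequality to $F+dh\ge0$. With conditional probability at least $1/2$, we get $F(\bar Y-x)\le Ah$. This implies $\bar Y-x\in AK\subset2dAE_h$.

On the same event, (2.1) gives $|\nabla\psi(X)-\nabla\psi(x)|\le\sqrt{2h}$. By (3.1),
$$
Y-Sx=(\bar Y-x)-\big(\nabla\psi(X)-\nabla\psi(x)\big)\in(2dA+\sqrt2)E_h.
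$$
Integrating over $X\in x+E_h$ proves the lemma. ∎

Near a manifold, this inequality forbids a range of widths for the sections. As $h$ decreases, the width cannot jump across that range. Put $C_*=8\Lambda(C_0\sqrt d)^d$.

**Lemma 3 (Persistence of width).** *There are $\delta_0,c_1,c_2,C_1>0$, depending only on $M,\lambda,\Lambda,R,\kappa$, with the following property. Let $\mu$ satisfy (M-a) with $\delta\le\delta_0$. Let $\tau\ge0$, and let $\psi$ be convex with $1$-Lipschitz gradient. Suppose that*
$$
\mu\big(x+d^{-1/2}E_h(x)\big)\le C_*\big(|E_h(x)|+\tau\big)\qquad(x\in M^{2\delta},\ 0<h\le1).\tag{3.3}
$$
*If $k\ge2$, suppose also that*
$$
|Sp-Sp'|\le\kappa|p-p'|+5\delta\qquad(p,p'\in M).\tag{3.4}
$$
*Let $p\in M$, $|x-p|\le2\delta$, and $h\in(0,1]$ with $h\ge C_1\tau^{2/k}$. Then the projection of $E_h(x)$ onto $(T_pM)^\perp$ contains the centered ball of radius $c_1$, and $|E_h(x)|\ge c_2h^{k/2}$.*

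*Proof.* In Steps 1–3, the constants $c,C$ do not depend on $c_1,\delta,h$. We choose $c_1$ first and $\delta_0$ afterwards.

**1.** Put $\Pi=T_pM$. There is $r_0=r_0(M)>0$ such that, for small $\delta$ and every $\xi\in B_\delta$, the manifold $M+\xi$ contains a graph
$$
\{x+t+f_\xi(t):\ t\in\Pi,\ |t|\le r_0\}.
$$
Here $f_\xi$ takes values in $\Pi^\perp$ and satisfies
$$
|f_\xi(t)|\le C(\delta+|t|^2),\qquad|Df_\xi(t)|\le C(\delta+|t|).
$$
By (M-a), every Borel set $A$ satisfies
$$
\mu(x+A)\ge c\inf_{\xi\in B_\delta}\big|\{t\in\Pi\cap B_{r_0}:t+f_\xi(t)\in A\}\big|.\tag{3.5}
$$

**2.** Let $E\subset B_1$ be compact, convex and symmetric. Put $G=E\cap\Pi$, and let $\theta$ be the inradius of the projection of $E$ onto $\Pi^\perp$. We claim that, if $\delta\le c\theta^2$,
$$
\mu(x+E)\ge c\,|G\cap B_\theta|,\qquad (x+E)\cap(M+\xi)\ne\varnothing\ \text{ for all }\xi\in B_\delta.\tag{3.6}
$$
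Lift $\theta$ times an orthonormal basis of $\Pi^\perp$ to points of $E$. This defines a linear right inverse $V:\Pi^\perp\to\mathbb R^d$ of the projection, with
$$
\|V\|\le C/\theta,\qquad Vw\in\tfrac12E\ \text{ for }|w|\le c\theta.
$$
The map $g(t)=t+f_\xi(t)-Vf_\xi(t)$ takes values in $\Pi$. Choose $\rho=c'\theta$ with $c'$ small. If $\delta/\theta^2$ is small enough, then on $\Pi\cap B_\rho$,
$$
|Dg-\mathrm{Id}|\le\tfrac12,\qquad|g(0)|\le\rho/4,\qquad Vf_\xi\in\tfrac12E.
$$
By the contraction principle, $g(\Pi\cap B_\rho)$ contains $\Pi\cap B_{\rho/4}$. Whenever $g(t)\in\frac12G$, the point $t+f_\xi(t)=g(t)+Vf_\xi(t)$ lies in $E$. Taking $g(t)=0$ proves the second claim.

Since $g$ is $\frac32$-Lipschitz, the set of $t\in\Pi\cap B_\rho$ with $g(t)\in\frac12G$ has measure at least
$$
(2/3)^k\,\big|\tfrac12G\cap B_{\rho/4}\big|\ge c\,|G\cap B_\theta|.
$$
Now (3.5) proves the first claim.

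**3.** Take $E=d^{-1/2}E_h(x)$ and $C_1=c_1^{-2/k}$. We show that $\theta=\theta(h)$ cannot lie in $[c_1/2,c_1)$.

Suppose it does. The central slice of a symmetric convex body is its largest parallel slice, so $|E|\le C\theta|G|$. Also $\tau\le c_1h^{k/2}\le Cc_1|G|$ by (3.1). Thus (3.3) and (3.6) give
$$
c\,|G\cap B_\theta|\le\mu(x+E)\le Cc_1|G|.\tag{3.7}
$$
For small $c_1$, this forces $G\not\subset B_\theta$.

Suppose $k=1$. Then $|G\cap B_\theta|=2\theta\ge c_1$, so (3.7) gives $|G|\ge c$. For $t\in\Pi$ and $w\in\Pi^\perp$ with $|t|\le c$ and $|w|\le c\theta$, it follows that
$$
t+w=(t+w-Vw)+Vw\in\tfrac12G+\tfrac12E\subset E.
$$
Hence $E$ contains the graphs of Step 1 over $|t|\le c\sqrt\theta$. By (3.5) and (3.7), $c\sqrt{c_1}\le Cc_1$. This is false for small $c_1$.

Suppose $k\ge2$. For $t\in G\cap B_{r_0}$, the point $x+t$ is within $C(\delta+|t|^2)$ of $M$. By (2.1) and (3.4),
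$$
|t|\le\sqrt{2h}+|S(x+t)-Sx|\le\sqrt{2h}+\kappa|t|+C(\delta+|t|^2).
$$
Thus $G\cap B_{r_1}\subset B_{C(\sqrt h+\delta)}$ for a fixed small $r_1$. Since $r_1G\subset G\cap B_{r_1}$, we get $G\subset B_{C(\sqrt h+\delta)}$.

As $G\not\subset B_\theta$ and $\delta_0$ is small compared with $c_1$, we have $\sqrt h\ge cc_1$ and $|G|\le Ch^{k/2}$. On the other hand, $E\supset B_{\sqrt{h/d}}$ contains the graphs over $|t|\le c\sqrt h$. So $\mu(x+E)\ge ch^{k/2}\ge c|G|$, which contradicts (3.7) for small $c_1$.

**4.** We have $\theta(1)=d^{-1/2}\ge c_1$. By (3.1), $\theta(h')\ge\theta(h)/2$ whenever $h'\ge h/2$. Step 3 and induction over dyadic intervals give $\theta(h)\ge c_1$ throughout the stated range.

Finally, $E$ contains $\frac12G+V(\Pi^\perp\cap B_{cc_1})$. This set has volume at least $c_2h^{k/2}$. ∎

**Theorem 1 (Flatness and uniqueness).** *In the manifold model, let $\varphi$ be any optimal potential.*

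*(i) Every $x\in M^{2\delta}$ is the center of a $(d-k)$-dimensional disc of radius $c$ on which $\psi$ is affine. The constant $c$ does not depend on $\delta$.*

*(ii) Any two optimal transport potentials have the same gradient on $M^{2\delta}$ and differ there by a constant. The reduced potential is unique up to a constant.*

*Proof.* Fix $\xi\in\operatorname{supp}\zeta$, so that $M+\xi\subset\operatorname{supp}\mu$. For $k\ge2$, condition (M-c) gives (3.4) with $3\delta$ in place of $5\delta$. Lemma 2 and (M-b) give (3.3) with $\tau=0$.

By Lemma 3 and compactness, the normal projection of $E_0(x)=\bigcap_{h>0}E_h(x)$ contains a ball of radius $c_1$. The function $\psi$ is affine on $x+E_0(x)$. The lift $V$ from Step 2 gives the disc in (i).

By (P1), $\nabla\psi$ is determined on $M+\xi$. This manifold is connected, so $\psi$ is determined on it up to a constant. By (3.6), for each $x\in M^{2\delta}$ there is $x'\in(x+E_0(x))\cap(M+\xi)$. By (2.1), $x$ and $x'$ have the same tangent plane.

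On $M^{2\delta}$, therefore, $\psi$ is the maximum of its tangent planes at points of $M+\xi$. Since $M^{2\delta}$ is the closure of its interior, this also determines $\nabla\psi$ there. The reduced potential equals $\max_{x\in M+\xi}\ell_x$. ∎

## 4. Bias bounds near a manifold

We use two standard facts about empirical processes.

First, for a class of sets of finite VC dimension, such as the ellipsoids, with probability at least $1-N^{-2}$ all its members satisfy
$$
P(A)\le2P_N(A)+C\tfrac{\log N}N,\qquad P_N(A)\le2P(A)+C\tfrac{\log N}N.\tag{4.1}
$$
See [BBL05, Theorem 5.1].

Second, let a class of functions be bounded by $\varepsilon$ and have uniform covering numbers $\mathcal N(h)$. For $0<h_0\le\varepsilon$, Dudley's bound [vLB04, Theorem 16] gives
$$
\mathbb E\sup_f\Big|\int f\,d(P_N-P)\Big|\le Ch_0+\frac C{\sqrt N}\int_{h_0}^\varepsilon\sqrt{\log\mathcal N(h)}\,dh.\tag{4.2}
$$

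**Theorem 2.** *In the manifold model,*
$$
\mathbb E\,\mathcal R_{m,n}=\begin{cases}o(N^{-1/2}),&k\le3,\\ O(N^{-2/k}\log^2N),&k\ge4.\end{cases}
$$

*Proof.* By (2.3), assume $m=n=N$. Constants may now depend on $\delta$. Fix $p_0\in M$ and a small $\varepsilon\in(0,\delta]$. Let $\hat\varphi$ be a reduced potential for $(\mu_N,\nu_N)$, normalized by $\hat\psi(p_0)=\psi(p_0)$.

**1.** Put $\Delta_N=W_1(\mu_N,\mu)+W_1(\nu_N,\nu)$. All the potentials are $2R$-Lipschitz, so
$$
T(\mu,\nu)-\mathcal D(\hat\varphi)\le4R\Delta_N.\tag{4.3}
$$
By Arzelà–Ascoli, any normalized maximizing sequence of $2R$-Lipschitz convex functions has a subsequence converging locally uniformly to an optimizer. The transport potentials and their gradients converge locally uniformly too. Hence, by Theorem 1(ii), once $\Delta_N$ is below a threshold depending on $\varepsilon$,
$$
|\hat\psi-\psi|+|\hat S-S|\le\varepsilon\quad\text{on }M^{2\delta}.\tag{4.4}
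$$
Hoeffding's inequality, applied to a finite net of Lipschitz functions, shows that the threshold is exceeded with exponentially small probability. For $k\ge2$, (4.4) implies (3.4) for $\hat S$.

By John's theorem, each $E=\hat E_h(x)$ admits a centered ellipsoid $\mathcal J$ with $d^{-1/2}E\subset\mathcal J\subset E$. Apply Lemma 2 to $(\mu_N,\nu_N)$, and (4.1) to both samples:
$$
\begin{aligned}
\mu(x+d^{-1/2}E)&\le2\mu_N(x+E)+C\tfrac{\log N}N\\
&\le4\nu_N(\hat Sx+C_0\sqrt d\,\mathcal J)+C\tfrac{\log N}N\le C_*|E|+C\tfrac{\log N}N.
\end{aligned}
$$
So Lemma 3 applies to $\hat\psi$, down to the scale $h_N=C(\log N/N)^{2/k}$.

Let $\mathcal F$ be the deterministic class of $2R$-Lipschitz convex functions $\varphi'$ such that

- $\varphi'=\max_{x\in M^\delta}\ell'_x$;
- $|\psi'-\psi|\le\varepsilon$ on $M^{2\delta}$;
- $|E'_h(x)|\ge c_2h^{k/2}$ for $x\in M^{2\delta}$ and $h_N\le h\le1$.

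Then $\varphi\in\mathcal F$, and $\mathbb P(\hat\varphi\notin\mathcal F)=O(N^{-2})$.

**2.** Fix $h\in[h_N,1]$. Apply (4.1) to the uniform law on $B_{R+1}$ and use John's theorem. This gives a set $Z_h$ of at most $Ch^{-k/2}\log(2/h)$ points that meets every convex subset of $B_{R+1}$ of volume at least $\frac12c_2h^{k/2}$.

Let $\varphi',\varphi''\in\mathcal F$ satisfy $|\psi'-\psi''|\le h$ on $Z_h$, and let $x\in M^{2\delta}$. Every closed half of $x+E'_h(x)$ cut by a hyperplane through $x$ meets $Z_h$. Hence $x$ is a convex combination $\sum a_iz_i$ of points of $Z_h\cap(x+E'_h(x))$. It follows that
$$
\psi''(x)\le\sum a_i\psi''(z_i)\le\sum a_i\psi'(z_i)+h\le\psi'(x)+2h.
$$
By symmetry, $|\psi'-\psi''|\le2h$ on $M^{2\delta}$. Rounding the values on $Z_h$ now shows that the transport potentials of $\mathcal F$ have uniform entropy at most $Ch^{-k/2}\log^2(2/h)$ at scale $2h$ on $M^{2\delta}$.

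**3.** For $\varphi',\varphi''\in\mathcal F$, let $e=\sup_{M^{2\delta}}|\psi'-\psi''|$. We claim that
$$
\sup_{B_R}|\varphi'-\varphi''|\le(1+8R/\delta)\,e.\tag{4.5}
$$
Given $y\in B_R$, choose $x\in M^\delta$ with $\varphi'(y)=\ell'_x(y)$. Put $\bar y=y+\nabla\psi'(x)$. By (P2), $\psi''-\psi'$ is convex on $[x,\bar y]$. This segment has length at most $4R$, so its initial fraction $\delta/(4R)$ lies in $M^{2\delta}$. Convex extrapolation gives
$$
(\psi''-\psi')(\bar y)\ge-(1+8R/\delta)e.
$$
Moreover, $\varphi''(y)\ge\psi''(\bar y)-\frac12|\bar y-y|^2$, with equality for $\varphi',\psi'$ by (P2). This proves one side of (4.5). Symmetry proves the other.

**4.** Since $\mathcal D(\hat\varphi)\le\mathcal D(\varphi)$,
$$
\mathcal R_{N,N}\le\int(\hat\psi-\psi)\,d(\mu_N-\mu)-\int(\hat\varphi-\varphi)\,d(\nu_N-\nu).
$$
Also $\mathcal R_{N,N}$ is bounded by a constant. Steps 1–3 and (4.2) give, for large $N$,
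$$
\mathbb E\,\mathcal R_{N,N}\le O(N^{-2})+Ch_N+\frac C{\sqrt N}\int_{h_N}^{C\varepsilon}h^{-k/4}\log\frac2h\,dh.
$$
For $k\ge4$, this is $O(N^{-2/k}\log^2N)$. For $k\le3$, we have $h_N=o(N^{-1/2})$ and the integral converges at zero. Multiply by $\sqrt N$, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

## 5. Bias bounds for Gaussian marginals

In the Gaussian model, put $Z=SX$, $\alpha=S_\#\mu$ and $\alpha_m=S_\#\mu_m$. Since $S$ is invertible, Lemma 1 gives
$$
\mathcal R_{m,n}=\tfrac12\min_\pi\mathbb E_\pi\Big[\big|Z-\mathbb E_\pi[Y|Z]\big|^2+(Y-Z)\cdot H(Y-Z)\Big],\tag{5.1}
$$
where $\pi$ couples $\alpha_m$ and $\nu_n$. The law of this expression does not depend on the means, so we take $a=b=0$.

We have $\operatorname{range}H\subset\ker\Theta$. Choose a basis $(e_i)$ that is orthonormal for the form $\Sigma_\nu$ and diagonalizes the form $\Theta$. Arrange that its first $k$ vectors span $\operatorname{range}H$ and its first $k+j$ vectors span $\ker\Theta$. Let $I,J,K$ be the successive index sets of sizes $k,j,r$.

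In the coordinates $z_i=e_i\cdot z$,
$$
\nu=\gamma:=\mathcal N(0,\mathrm{Id}),\qquad\alpha=\mathcal N\big(0,\operatorname{diag}(1-\theta_i)\big).
$$
Here $\theta_i=0$ on $I\cup J$ and $0<\theta_i<1$ on $K$. In particular, $\alpha\le C\gamma$. The forms $z\cdot Hz$ and $|Hz|^2$ become positive definite forms in $z_I$.

We also write $\gamma$ for the Gaussian density, and set
$$
L=\lceil\log N\rceil,\qquad D_*=\max(D,2),\qquad\varrho=N^{-1/D_*}.
$$

**Lemma 4 (Anisotropic deviation bound).** *Fix $C_2>0$ and $\eta\in\{\alpha,\gamma\}$. For large $N$, the following hold with probability at least $1-N^{-2}$. The empirical measure $\eta_N$ is supported in $\Omega=[-L,L]^d$. Every $g$ such that*
$$
g+C_2|z_I|^2\text{ is convex},\qquad|\nabla g(z)|\le C_2(L+|z|)\ \text{ a.e.}\tag{5.2}
$$
*satisfies*
$$
\Big|\int g\,d(\eta_N-\eta)\Big|\le\frac12\int g\,d(\gamma-\alpha)+L^C\varrho\big(\|\nabla g\|_{L^2(\gamma)}+\varrho\big).\tag{5.3}
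$$

*Proof.* By mollification, we may assume that $g$ is smooth. Normalize it by $\int g\,d\gamma=0$, so that $|g(z)|\le C(L^2+|z|^2)$. Note that $\partial_{ii}g\ge0$ for $i\notin I$. Write $\Delta_J,\Delta_K$ for the partial Laplacians.

If $D=0$, move one index from $K$ to $J$ for this proof. This leaves $D_*$ unchanged, and we will not use that $\theta_i=0$ on $J$. So we may assume $D>0$.

**1.** Tile $\Omega$ by cubes of side $L^{-2}$, called roots. The children of a box are obtained by cutting its $I$-sides into four parts and its $J$-sides into two, leaving the $K$-sides intact. For a box $U$ of generation $q$, put $s_U=4^{-q}$. Then
$$
|U|=L^{-2d}s_U^D.
$$
The concentric triple $3U$ lies in $\Omega'=[-L-1,L+1]^d$. The density $\gamma$ varies by a bounded factor on $3U$.

Call $U$ heavy if $\gamma(U)\ge L/N$. Let $\mathcal T$ consist of the heavy boxes and their children, and call its non-heavy members leaves. The leaves tile the heavy roots. Every $U\in\mathcal T$ has $\gamma(U)\ge cL/N$. Thus $\mathcal T$ has at most $CL$ generations and $CN$ members.

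Put $\epsilon_U=\sqrt{L/(N\gamma(U))}$. Then $\epsilon_U\le C$ on $\mathcal T$, and $\epsilon_U\ge1$ on the leaves. Apply Bernstein's inequality to $d+1$ affine functions on each box and take a union bound. With the required probability, the sample lies in $\Omega$, each non-heavy root has $\eta_N$-mass at most $CL/N$, and
$$
\Big|\int_UP\,d(\eta_N-\eta)\Big|\le C\epsilon_U\gamma(U)\sup_U|P|\qquad(U\in\mathcal T,\ P\text{ affine}).\tag{5.4}
$$
In particular, $\eta_N(U)\le C\gamma(U)$ on $\mathcal T$. The non-heavy roots and $\Omega^c$ contribute at most $L^C/N\le L^C\varrho^2$ to the left side of (5.3).

**2.** Let $P_U$ minimize $\operatorname{avg}_{3U}|g-P|$ over affine functions, where the average is for Lebesgue measure. Call the minimum $o_U$. Then
$$
o_U\le C\operatorname{avg}_{3U}\big(s_U|\nabla g|+s_U\Delta_Jg+L^{-4}\Delta_Kg\big).\tag{5.5}
$$
To see this, rescale $3U$ to the unit cube and average $g$ over the $I$-variables. The first-order $L^1$ Poincaré inequality controls the error of averaging. The average is convex in the remaining variables, so its Hessian is bounded by its trace. Apply the second-order Poincaré inequality to it and scale back.

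Every convex function $F$ satisfies $\sup_U|F|\le C\operatorname{avg}_{3U}|F|$. Apply this to $g-P_U+C_2|z_I-z_I^U|^2$, where $z^U$ is the center of $U$. We obtain
$$
\sup_U|g-P_U|\le C(o_U+s_U^2).
$$
If $U$ has parent $U^+$, then $3U\subset3U^+$, and hence $\sup_U|P_U-P_{U^+}|\le Co_{U^+}$.

Telescope the functions $P_U$ from roots to leaves and use (5.4):
$$
\begin{aligned}
\Big|\int g\,d(\eta_N-\eta)\Big|\le{}&L^C\varrho^2+C\sum_{\text{heavy roots}}\epsilon_U\gamma(U)\operatorname{avg}_{3U}|g|\\
&+C\sum_{U\in\mathcal T}\epsilon_U\gamma(U)o_U+C\sum_{\text{leaves}}\gamma(U)s_U^2.
\end{aligned}\tag{5.6}
$$

**3.** For $U\in\mathcal T$ and $z\in3U$,
$$
\epsilon_Us_U\le C\epsilon_U^{2/D_*}s_U\le L^C\varrho\,\gamma(z)^{-1/D_*}s_U^{1-D/D_*}\le L^C\varrho\,\gamma(z)^{-1/2}.
$$
On a leaf, this gives $\gamma(U)s_U^2\le L^C\varrho^2|U|$. Within each generation, the boxes $3U$ have bounded overlap. Inserting (5.5) into (5.6) therefore gives
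$$
\Big|\int g\,d(\eta_N-\eta)\Big|\le L^C\varrho^2+L^C\varrho\int_{\Omega'}\big(|g|+|\nabla g|+\Delta_Jg\big)\sqrt\gamma\,dz+CL^{-3}\int_{\Omega'}\Delta_Kg\,d\gamma.\tag{5.7}
$$
The middle integral is at most $L^C\|\nabla g\|_{L^2(\gamma)}$. For its first two terms, use Cauchy–Schwarz and the Gaussian Poincaré inequality. For $\Delta_Jg\ge0$, first insert a cutoff equal to one on $\Omega'$ and supported in $[-L-2,L+2]^d$, and integrate by parts.

**4.** Let $\gamma_t=\mathcal N(0,\operatorname{diag}(1-t\theta_i))$. For $t\le L^{-2}$, we have $\gamma_t\ge c\gamma$ on $\Omega'$. The heat equation gives
$$
\int g\,d(\gamma-\alpha)=\frac12\int_0^1\sum_i\theta_i\int\partial_{ii}g\,d\gamma_t\,dt\ge cL^{-2}\int_{\Omega'}\Delta_Kg\,d\gamma.
$$
For large $N$, half of the left side bounds the last term of (5.7). This proves (5.3). ∎

**Theorem 3.** *In the Gaussian model, for large $N$,*
$$
\mathbb E\,\mathcal R_{m,n}\le(\log N)^CN^{-2/\max(D,2)}.
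$$

*Proof.* **1.** By (2.3), assume $m=n=N$. By (5.1), $\mathcal R_{N,N}\le C\int|z|^2d(\alpha_N+\nu_N)$, which is bounded in $L^2$. The event where Lemma 4 fails for either sample therefore contributes $O(N^{-1})$. We work on its complement.

A reduced empirical potential $\hat\varphi$ is then $CL$-Lipschitz. In the original Euclidean structure, define
$$
u_t(x)=\inf_y\Big\{\hat\varphi(y)+\frac{|x-y|^2}{2t}\Big\},\qquad u_0=\hat\varphi,
$$
and
$$
g_t(z)=u_t(z+tHz)-\tfrac12z\cdot Hz-\tfrac t2|Hz|^2.
$$
We have $g_0=\hat\varphi-\varphi$ and $g_1\circ S=\hat\psi-\psi$. Hence
$$
\mathcal R_{N,N}=\int g_1\,d\alpha_N-\int g_0\,d\nu_N.
$$
In the adapted coordinates, each $g_t$ satisfies (5.2), with $C_2$ depending only on the covariances. For $t>0$, the function $u_t(x)$ is $C^1$ and solves $\partial_tu_t=-\frac12|\nabla u_t|^2$. Consequently,
$$
\partial_tg_t=-\tfrac12\big|(\mathrm{Id}+tH)^{-1}\nabla g_t\big|^2\le-c|\nabla g_t|^2.
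$$
The last inequality holds in either coordinate system.

**2.** Put $\bar\eta=(\alpha+\gamma)/2$ and $\omega(t)=4\min(t,1-t)^2$. Connect $\nu_N$ to $\alpha_N$ by
$$
\rho_t=\begin{cases}\omega\bar\eta+(1-\omega)\nu_N,&t\le1/2,\\ \omega\bar\eta+(1-\omega)\alpha_N,&t\ge1/2.\end{cases}
$$
Then $\dot\rho_t$ is $|\dot\omega|$ times one of the signed measures
$$
(\gamma-\nu_N)-\tfrac12(\gamma-\alpha),\qquad(\alpha_N-\alpha)-\tfrac12(\gamma-\alpha).
$$
In both cases, the second term cancels the first term on the right of (5.3). Since $\rho_t\ge\omega\gamma/2$ and $\dot\omega^2=16\omega$,
$$
\frac d{dt}\int g_t\,d\rho_t\le|\dot\omega|L^C\varrho\big(\|\nabla g_t\|_{L^2(\gamma)}+\varrho\big)-c\,\omega\|\nabla g_t\|_{L^2(\gamma)}^2\le L^{C'}\varrho^2.
$$
Integration over $[0,1]$ completes the proof. ∎

## 6. Central limit theorem

Put $N_*=(1/m+1/n)^{-1}$, so that $N/2\le N_*\le N$. Let $N\to\infty$ with $N_*/n\to\vartheta\in[0,1]$.

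**Theorem 4 (Population centering).** *In either model, if $D<4$, then*
$$
\sqrt{N_*}\,\big[T(\mu_m,\nu_n)-T(\mu,\nu)\big]\longrightarrow\mathcal N\big(0,\ (1-\vartheta)\operatorname{Var}_\mu\psi+\vartheta\operatorname{Var}_\nu\varphi\big)\quad\text{weakly}.\tag{6.1}
$$
*If $\mu$ is absolutely continuous and $\mu\not\le_{cx}\nu$, both variances are positive.*

*Proof.* By the definition of the remainder,
$$
T(\mu_m,\nu_n)-T(\mu,\nu)=\int\psi\,d(\mu_m-\mu)-\int\varphi\,d(\nu_n-\nu)+\mathcal R_{m,n}.\tag{6.2}
$$
Since $\mathcal R_{m,n}\ge0$, Theorems 2 and 3 show that $\sqrt{N_*}\,\mathcal R_{m,n}\to0$ in $L^1$. The classical central limit theorem applies to the two independent linear terms.

A locally Lipschitz function has zero gradient almost everywhere on each level set. Under an optimal coupling, $\nabla\varphi(Y)=\nabla\psi(X)$ almost surely. So if either variance vanishes, then $T(\mu,\nu)=\frac12\int|\nabla\psi|^2d\mu=0$, which means $\mu\le_{cx}\nu$. ∎

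## 7. Sharpness of the dimension threshold

Every coupling $\pi$ of $\mu_m,\nu_n$ satisfies $\pi\le N\mu_m\otimes\nu_n$. For example, if $N=m$, then $\pi(\{x\}\times\cdot)\le\nu_n$ at each atom $x$ of $\mu_m$, and each atom has mass at least $1/m$. Markov's inequality therefore gives, for every Borel set $\Gamma$ and $t>0$,
$$
\mathbb P\big(\pi(\Gamma)\le t\text{ for all couplings }\pi\big)\ge1-\frac Nt\,(\mu\otimes\nu)(\Gamma).\tag{7.1}
$$

**Theorem 5 (Lower bounds).** *In either model, suppose $D>2$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$
\liminf_{N\to\infty}\mathbb P\big(\mathcal R_{m,n}\ge c_\epsilon N^{-2/D}\big)\ge1-\epsilon.\tag{7.2}
$$
*In particular, the bias is at least $cN^{-2/D}$ for large $N$. In the Gaussian model, it is also at least $c/N$ for every $D$.*

*If $D=4$, the left side of (6.1) has no subsequential limit law with mean zero. If $D>4$, it tends to $+\infty$ in probability.*

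*Proof.* **1.** Consider the Gaussian model, in the adapted coordinates. By (5.1) and Jensen's inequality,
$$
\mathcal R_{m,n}\ge c\,\Big|\int z\,d(\alpha_m-\nu_n)\Big|^2.
$$
The right side has expectation at least $c/N$.

Let $\pi$ attain the minimum in (5.1), and put $q(z,y)=|y_I-z_I|+|y_J-z_J|^2$. We have
$$
\mathbb E_\pi|Y_J-Z_J|^2=\int|z_J|^2\,d(\nu_n-\alpha_m)+2\,\mathbb E_\pi\big[Z_J\cdot(Z_J-\mathbb E_\pi[Y_J|Z])\big].
$$
The integral is $O_{\mathbb P}(N^{-1/2})$, because $\alpha$ and $\nu$ have the same $J$-marginal. Cauchy–Schwarz and (5.1) now give
$$
\mathbb E_\pi q\le O_{\mathbb P}(1)\big(N^{-1/2}+\mathcal R_{m,n}^{1/2}\big).
$$
On the other hand, $(\alpha\otimes\nu)(q\le s)\le Cs^D$. Take $s=(\epsilon'/N)^{1/D}$. By (7.1), applied to $\alpha$ and $\nu$, we have $\mathbb E_\pi q\ge s/2$ with probability at least $1-C\epsilon'$. Since $D>2$, we also have $N^{-1/2}=o(s)$. This proves (7.2).

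**2.** Consider the manifold model. Since $k>2$, the contraction inequality in (M-c) holds. Fix $\xi\in\operatorname{supp}\zeta$. Near a point $x_0$, write $M+\xi$ as a graph $x_0+t+f(t)$ over its tangent space, with $|f(t)|\le C|t|^2$.

Let $\Phi(t)$ be the tangential component of $\nabla\psi(x_0+t+f(t))-\nabla\psi(x_0)$. For a fixed small $r_2$ and small enough $\delta_0$,
$$
|\Phi(t)-t|\le\kappa(|t|+C|t|^2)+\delta\le\tfrac{1+\kappa}2r_2\qquad(|t|\le r_2).
$$
By Brouwer's theorem, the image of $\Phi$ contains a ball. Rademacher's theorem and the area formula then show that $\nabla\psi|_{M+\xi}$ has an injective differential on a set of positive surface measure.

Let $x$ be such a point, and let $\Pi$ be the tangent space there. By (2.1), $b_x(t)\ge c_x|t|^2$ for small $t\in\Pi$. By convexity, the same holds on any bounded part of $\Pi$, with a smaller $c_x$.

The proof of Theorem 1 gives a bounded lift $V$ with $b_x(Vw)=0$ for $w\in\Pi^\perp\cap B_c$. Suppose $|v|\le2R$ and $b_x(v)\le h$. Write $v=t+Vw$, with $t\in\Pi$ and $w\in\Pi^\perp$. For a small fixed $\beta>0$,
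$$
b_x(\beta t)\le\tfrac12b_x(2\beta v)+\tfrac12b_x(-2\beta Vw)\le h.
$$
Thus $|t|\le C_x\sqrt h$, and the set of these $v$ has volume at most $C_xh^{k/2}$.

The definition of $Q$ gives $b_x(y-Sx)\le\varphi(y)-\ell_x(y)$. Also $|y-Sx|\le2R$ for $y\in B_R$. Hence
$$
\nu(\varphi-\ell_x\le h)\le C_xh^{k/2}\qquad\text{for all }h>0.\tag{7.3}
$$

**3.** Step 2 applies to every $\xi\in\operatorname{supp}\zeta$. By (M-a), there is a Borel set $A$ with $\mu(A)>0$ on which (7.3) holds with a single constant. Apply (7.1) to
$$
\Gamma=\{(x,y):\ x\in A,\ \varphi(y)-\ell_x(y)\le h\},\qquad h=(\epsilon'/N)^{2/k}.
$$
With probability at least $1-C\epsilon'-o(1)$, we have $\mu_m(A)\ge\mu(A)/2$, and every coupling gives $\Gamma$ mass at most $\mu(A)/4$. Lemma 1 then yields $\mathcal R_{m,n}\ge h\mu(A)/4$. This proves (7.2).

**4.** After multiplication by $\sqrt{N_*}$, the linear part of (6.2) converges to a centered Gaussian variable. If $D>4$, the scaled remainder tends to $+\infty$ by (7.2).

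Suppose $D=4$ and the left side of (6.1) converges along a subsequence. The linear part and the remainder are then jointly tight after scaling. By (7.2), the limit is the sum of a centered Gaussian variable and an almost surely positive variable. It cannot have mean zero. ∎

**Example 1.** Let $M$ be the unit sphere of $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$, and let $\nu_0$ be uniform on $B_1$. Write $y'$ for the component of $y$ in $\mathbb R^{k+1}\times\{0\}$, and put $\kappa=\int|y'|\,d\nu_0<1$.

For the pair $(\sigma,\nu_0)$, the potential $(1-\kappa)|y'|$ and the coupling $X=Y'/|Y'|$ satisfy (P1). The projection map is $S_0x=\kappa x$ on $M$.

By (P1) and the argument for (4.3), the map $S$ of a reduced potential for any pair on $B_R$ satisfies
$$
\int|S-S_0|^2d\sigma\le8R\big(W_1(\mu,\sigma)+W_1(\nu,\nu_0)\big).
$$
Both maps are $1$-Lipschitz. So $|S-S_0|\le\delta_0/8$ on $M$ when the right side is small enough. If also $\operatorname{supp}\mu\subset M^{\delta_0/8}$, then (M-c) holds with $\delta=\delta_0$.

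Thus every pair that satisfies (M-a) with $\delta_0/8$, satisfies (M-b), and is sufficiently $W_1$-close to $(\sigma,\nu_0)$ belongs to the manifold model. No symmetry or continuity of the densities is needed. For these pairs, (6.1) holds if and only if $k\le3$, whatever the value of $d$.

**Remark 1.** Classical optimal transport has no such reduction of dimension. Let $\mu$ be absolutely continuous and let $\nu$ have a bounded density, both with finite second moments. Let $\phi$ be the Brenier potential from $\nu$ to $\mu$. It has an invertible Alexandrov Hessian $\nu$-almost everywhere [McC97, Theorem 4.4]. Hence, for $\mu$-almost every $x$,
$$
\nu\{y:\ \phi(y)+\phi^*(x)-x\cdot y\le h\}\le C_xh^{d/2}\qquad\text{for all }h>0.
$$
Repeating Step 3 with this Fenchel gap in place of $\varphi(y)-\ell_x(y)$ gives
$$
\mathbb E\,W_2^2(\mu_m,\nu_n)-W_2^2(\mu,\nu)\ge cN^{-2/d}
$$
for large $N$. This applies to every Gaussian pair considered here, and to every pair in the manifold model with $\mu$ absolutely continuous.
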